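# Optimal Incremental Matching Strategies: When Is Greedy Bayes Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the incremental matching problem of Yi and Vojnović, each of $n$ nodes has a hidden type, which is high with probability $p$. A learner observes the OR or the AND of the types in each matched pair and may re-match two pairs per round. The known regret upper bounds concern greedy Bayes strategies, and they exceed the known lower bounds by factors that diverge as $p\to0$. We ask whether greed is optimal.

For both value functions and every $p$, we determine the largest rate at which an algorithm can improve its expected reward. For OR, it follows that the greedy Bayes algorithm has the optimal leading constant for every $p$. For AND, we show that the greedy algorithm Least-Size-Merge has it for no $p$. The optimal regret for AND is asymptotic to
$$\frac{p(1-p)^2(2+2p+p^2)}{8(1+p)}\,n^2$$
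if and only if $2p^3+2p^2+p\le1$, that is, $p\le0.4406\ldots$. For larger $p$ we determine it within a factor $29/27$. We also find its exact asymptotics when $p\to0$ and $np\to\infty$, where greed can lose a factor of order $\sqrt n$.

## 1 Introduction

An organization that can rearrange only two teams at a time must use each rearrangement both to learn about its members and to improve the teams. The simplest rule is to make the change with the largest expected immediate gain. Such a rule never splits a successful team merely to obtain information.

Chapter 6 of Yi's thesis [1], which is joint work with Vojnović, analyzes this *greedy Bayes* rule for binary types and obtains the following bounds.

- For the maximum value function (OR), the greedy regret is asymptotic to $\frac{2-p}{8p}\min\{p,1-p\}^4n^2$. The lower bound for general algorithms is $\Omega(\min\{p,1-p\}^4n^2)$.
- For the minimum value function (AND), the greedy algorithm Least-Size-Merge has regret $O(n^2)$. The lower bound is $\Omega(p^2(1-p)^2n^2)$.

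For small $p$, the gaps are of order $1/p$ and $1/p^2$. They could reflect an unavoidable cost of searching, or a cost of being greedy.

We show that for OR the whole gap is unavoidable. For AND, neither bound has the optimal order. The optimal regret is about $pn^2/4$ for small fixed $p$, whereas every greedy Bayes algorithm pays at least about $n^2/16$.

The main step is a lower bound against all adaptive algorithms. Such algorithms can create posterior distributions with arbitrary dependency graphs. We handle them with potential functions that depend on the *true* types and whose drift can be bounded locally.

### 1.1 Related work

The model and the greedy algorithms are taken from [1]. So is the observation that a limit on the improvement per round gives a quadratic regret lower bound [1, Lemma 6.3.1]. That lemma uses the worst-case improvement in a round. We replace it by the sharp amortized expected improvement.

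Johari, Kamble, Krishnaswamy and Li [2] introduced the version in which the whole matching may change in each round, so that regret is linear in $n$. They represent the posterior by the graph of past matches, and they study clique merging and exploration with known high-type nodes. For AND, they show that such exploration helps when $p<1/3$. Eichhorn, Banerjee and Kempe [3] treat the same unconstrained model with adversarial types. Eppstein, Goodrich and Hirschberg [4] minimize the number of parallel rounds of pair tests needed to identify the types. Our algorithms borrow two ideas from [2–4]: testing nodes against an identified node, and playing all three matchings of four nodes. The lower bounds in those papers do not capture the cost of having only one swap per round.

Our posterior is a hard-core model. Bounding an expectation in this model by conditioning outside a small set is the basic device of the occupancy method [5, 6].

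### 1.2 Organization of this paper

Section 2 defines the problem. Section 3 presents the algorithms and results. Section 4 contains the proofs, and Section 5 states what remains open.

## 2 Problem formulation

There is an even number $n$ of nodes. Their types $\theta_v$ are independent Bernoulli variables with mean $p\in(0,1)$. Type 1 is *high*, type 0 is *low*, and $N$ denotes the number of high nodes. A pair $\{u,v\}$ has value $\theta_u\vee\theta_v$ under OR and $\theta_u\wedge\theta_v$ under AND. The reward $\mu(M)$ of a perfect matching $M$ is the sum of the values of its pairs.

In round $t$, an algorithm plays a perfect matching $M_t$ and observes the value of each pair. The first matching is arbitrary. Each later matching either equals the previous one or arises from it by a *swap*, which re-matches the four nodes of two pairs. We write $\mathcal H_t$ for the history up to and including round $t$.

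Let $M^*$ be an optimal matching for the true types. The regret of an algorithm $\mathcal A$ and the optimal regret are
$$\mathsf R^{\mathcal A}=\sum_{t\ge1}\mathbb E[\mu(M^*)-\mu(M_t)],\qquad \mathsf R^*=\inf_{\mathcal A}\mathsf R^{\mathcal A}.$$
Algorithms may randomize and may know $p$. For lower bounds it suffices to consider deterministic algorithms, by conditioning on the random seed.

We have $\mu(M^*)=\min\{N,n/2\}$ for OR and $\mu(M^*)=\lfloor N/2\rfloor$ for AND. The expected regret $\tilde R$ of the first round therefore satisfies
$$\tilde R_{\rm OR}=\tfrac12\min\{p,1-p\}^2n+O(\sqrt n),\qquad \left|\tilde R_{\rm AND}-\tfrac12p(1-p)n\right|\le\tfrac12. \tag{1}$$

A *greedy Bayes* algorithm maximizes the posterior expected reward of the next round. We refer to two algorithms from [1].

- **1-chain** (OR) repeatedly swaps a pair of value 0 with an untouched initial pair of value 1. It stops when either kind runs out.
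- **Least-Size-Merge** (AND) maintains disjoint sets of nodes, initially the pairs of value 0. It repeatedly *examines* two smallest sets $A$ and $B$, making swaps inside $A\cup B$. If a pair of value 1 appears, both sets are discarded. If every pair in $A\times B$ has been played without success, the sets are merged.

Under AND, a node is *confirmed* once it has belonged to a pair of value 1. A confirmed node whose current partner is low is a *probe*. Both properties are observable.

An algorithm for AND is *conservative* if it never swaps a pair of value 1 with a pair of value 0. This is the analogue of the non-learning policies of [2]. A conservative algorithm never creates a probe. Least-Size-Merge is conservative, and so is every greedy Bayes algorithm. Indeed, when there is no probe, such a swap cannot raise the reward, and it lowers the reward with positive probability.

## 3 Algorithms and regret bounds

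Define
$$r=\frac p{2-p},\qquad \rho_1=\frac{2p^2}{1+2p},\qquad \rho_2=\frac{p(1+p)}{2+2p+p^2},\qquad \rho=\max\{\rho_1,\rho_2\}.$$
Let $p_c=0.4406\ldots$ be the real root of $2p^3+2p^2+p=1$. Then $\rho_2\ge\rho_1$ exactly when $p\le p_c$.

**Theorem 1 (lower bound).** *Let $s=r$ for OR, $s=\rho$ for AND, and $s=\rho_1$ for AND restricted to conservative algorithms. For all $n$, $p$ and $t$, every algorithm satisfies*
$$\mathbb E[\mu(M_t)]\le\mathbb E[\mu(M_1)]+s(t-1),\qquad\text{and hence}\qquad \mathsf R^{\mathcal A}\ge\frac{\tilde R^2}{2s}.$$
*All three rates are sharp. For fixed $p$, there are $c>0$ and an algorithm attaining the first inequality up to an additive $O(1)$ for all $t\le cn$.*

The bound is amortized. A single round can gain more than $s$ in expectation, but only by using information collected earlier. The potentials in Sections 4.1 and 4.2 assign a value to that information. Sharpness is proved in Section 4.5.

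### 3.1 Maximum value function (OR)

**Theorem 2.** *For every fixed $p\in(0,1)$, as $n\to\infty$,*
$$\mathsf R^*_{\rm OR}\sim\frac{2-p}{8p}\min\{p,1-p\}^4n^2,$$
*and the 1-chain algorithm attains this value.*

The upper bound is [1, Theorem 6.3.2], and the matching lower bound is new. Thus the factor $(2-p)/p$, which [1] interprets as the search cost of greedy Bayes, is paid by every algorithm.

### 3.2 Minimum value function (AND)

The rates $\rho_1$ and $\rho_2$ correspond to two ways of finding high nodes. Matching unconfirmed nodes with each other gives $\rho_1$. Testing them against confirmed nodes gives $\rho_2$, using the following procedure.

> **Resolve$(u,v)$**, for a current pair of unconfirmed nodes.
>
> - If there is no probe, swap $\{u,v\}$ with a pair of value 1.
> - Otherwise, take a probe $h$ with partner $\ell$ and play $\{h,u\},\{\ell,v\}$. If $\{h,u\}$ has value 0, next play $\{h,v\},\{\ell,u\}$.

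The procedure confirms the high node of $\{u,v\}$ if there is one. In its first branch it tests both nodes in a single round.

> **Algorithm 1: Merge-and-Probe$(x)$**, with $x\in[0,1]$.
>
> Let $U$ be the number of initial pairs of value 0. If $U=n/2$, run Algorithm 2 instead.
>
> **Phase 1.** Take $\lfloor xU/2\rfloor$ disjoint groups of two such pairs. For each group, play the other two matchings of its four nodes, stopping if a value 1 appears. If none appears, call the group a *quadruple*.
>
> **Phase 2.** Resolve each initial pair of value 0 that was not used in Phase 1.
>
> **Phase 3.** For each quadruple, resolve one of its current pairs. If no high node is found, resolve the other.
>
> Finally, if two probes remain, match them.

> **Algorithm 2: Search-and-Scan.**
>
> **Search.** Make uniformly random swaps until some pair has value 1.
>
> **Scan.** Go through the nodes in a uniformly random order. Skip a node if it is confirmed or is the partner of a probe. Otherwise, match it by one swap to a probe, or to a member of a pair of value 1 if there is no probe.
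>
> Finally, if two probes remain, match them.

Neither algorithm ever has more than two probes. Put
$$f(p)=\frac{p(1-p)^2(2+2p+p^2)}{8(1+p)},\qquad g(p)=\frac{(1-p)^2(1+2p)}{16},\qquad \varepsilon=\frac{1-p}{1+p}.$$
Then $f(p)=p^2(1-p)^2/(8\rho_2)$ and $g(p)=p^2(1-p)^2/(8\rho_1)$.

**Theorem 3.** *Fix $p\in(0,1)$ and let $n\to\infty$.*

*(i) If $p\le p_c$, then $\mathsf R^*_{\rm AND}\sim f(p)n^2$, and Merge-and-Probe$(0)$ attains this value.*

*(ii) If $p>p_c$, then $\limsup\mathsf R^*_{\rm AND}/n^2<f(p)$, and*
$$g(p)-o(1)\le\frac{\mathsf R^*_{\rm AND}}{n^2}\le\bigl(1+2\varepsilon^2(1-2\varepsilon)\bigr)g(p)+o(1).$$

The factor in (ii) is at most $29/27$ and tends to 1 as $p\to1$. The optimal algorithm in (i) does not use the value of $p$.

**Theorem 4 (the cost of greed).** *Consider AND.*

*(i) If $np(1-p)\to\infty$, every conservative algorithm has regret at least $(1-o(1))g(p)n^2$.*

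*(ii) For every fixed $p\in(0,1)$, the regret of Least-Size-Merge exceeds $\mathsf R^*_{\rm AND}$ by $\Omega(n^2)$.*

For fixed $p<p_c$, every greedy Bayes algorithm therefore loses an asymptotic factor of at least $g/f=\rho_2/\rho_1>1$. This ratio is about 3 at $p=0.1$ and about 25 at $p=0.01$, and it behaves as $1/(4p)$ for small $p$.

For very small $p$, the first matching may contain no pair of value 1. Finding one then contributes a second term to the regret.

**Theorem 5 (scarce high types).** *If $p=p_n\to0$ and $np\to\infty$, then*
$$\mathsf R^*_{\rm AND}\sim\frac{pn^2}4+(1-p^2)^{n/2}\frac n{4p},$$
*and Search-and-Scan attains this value.*

For $p=c/\sqrt n$, the optimal regret is asymptotic to $\frac14(c+e^{-c^2/2}/c)\,n^{3/2}$. Greedy Bayes algorithms still pay at least $(1-o(1))n^2/16$.

## 4 Proofs

Let $G_t$ be the graph of all pairs played up to round $t$. Neighbors are always taken in this graph. Given $\mathcal H_t$, the posterior is the prior restricted to type vectors consistent with the observed edge values.

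When analyzing a swap, we call its nodes $W=\{1,2,3,4\}$. The old pairs are $\{1,2\},\{3,4\}$, and the new pairs are $\{1,3\},\{2,4\}$. By symmetry, any one of the four nodes can be given the label 1.

In Theorem 1, the regret bound follows from the reward bound because
$$\sum_{j\ge0}(R-sj)_+\ge\frac{R_+^2}{2s}\qquad\text{for every real }R. \tag{2}$$

### 4.1 Proof of the bound in Theorem 1 for OR

Put $\omega=(1-p)/p$ and $\eta=\omega r$, so that $r=1/(1+2\omega)=1-2\eta$. Call a high node *certified* if it has a low neighbor. The algorithm need not know which nodes are certified. Define
$$\Psi_t=\mu(M_t)+\eta\cdot\#\{\text{certified nodes whose current partner is high}\}.$$
Then $\Psi_1=\mu(M_1)$ and $\Psi_t\ge\mu(M_t)$. It suffices to show that the increment $\Delta$ of $\Psi$ under any swap satisfies $\mathbb E[\Delta\mid\mathcal H_t]\le r$. Only the contributions of nodes in $W$ can change.

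**Both old pairs have value 0.** Then $\Delta=0$.

**Only $\{1,2\}$ has value 0.** If $\{3,4\}$ contains a low node, then $\Delta=0$. So we may assume that neither 3 nor 4 has been in a pair of value 0.

Condition on all types except $\theta_3,\theta_4$, and suppose that $k$ of these two nodes have a low neighbor outside $\{3,4\}$. Those $k$ nodes must be high. The only other constraint is that 3 and 4 are not both low. Both are therefore high with probability $1/(1+(2-k)\omega)$, and in that event
$$\Delta=1-k\eta=r\bigl(1+(2-k)\omega\bigr).$$
The conditional mean is exactly $r$.

**Both old pairs have value 1.** Each old pair contains at most one low node. The increment vanishes except on two events:

- $E$: there is exactly one low node in $W$, and its new partner has no low neighbor in $G_t$. Then $\Delta=\eta$.
- $F$: there are two low nodes in $W$, and they form a new pair. Then $\Delta=-1+2\eta=-r$.

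Given a type vector in $E$, make the new partner of the low node low as well. The result is consistent with the history, lies in $F$, and has $\omega$ times the original probability. This map is at most two-to-one, so $\omega\,\mathbb P(E\mid\mathcal H_t)\le2\,\mathbb P(F\mid\mathcal H_t)$. Hence
$$\mathbb E[\Delta\mid\mathcal H_t]=r\omega\,\mathbb P(E\mid\mathcal H_t)-r\,\mathbb P(F\mid\mathcal H_t)\le r\,\mathbb P(F\mid\mathcal H_t)\le r.\qquad\blacksquare$$

### 4.2 Proof of the bounds in Theorem 1 for AND

Put
$$\lambda=\frac p{1-p},\qquad a=\frac\lambda{1+2\lambda}=\frac p{1+p}.$$

**The posterior.** Let $S$ be a set of unconfirmed nodes, and condition on $\mathcal H_t$ and on all types outside $S$. Call a node of $S$ *free* if it has no high neighbor outside $S$. Every edge at a node of $S$ has value 0, which gives the following rule.

> **(P)** The set $I$ of high nodes in $S$ ranges over the independent sets of $G_t$ that consist of free nodes, with probability proportional to $\lambda^{|I|}$.

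**The potential.** The following notions depend on the true types.

- A high node is *hidden* if it is not confirmed. Equivalently, all its neighbors are low.
- A hidden node $v$ is *pinned* if its current partner has a high neighbor other than $v$.
- Two current pairs $\{v,v'\}$ and $\{w,w'\}$ form a *square* if $v,w$ are hidden and each of $v',w'$ has exactly $v$ and $w$ as its high neighbors.

Both hidden nodes of a square are pinned. A pair lies in at most one square, because $w$ is determined by $\{v,v'\}$.

Choose
$$(\kappa,\delta)=\begin{cases}(\rho/2,\ \rho/2),&p\le1/2,\\(\rho/4,\ 0),&p>1/2,\end{cases}\qquad \nu=\kappa-\delta,\qquad \beta=\frac{(1-\rho)(1+p)}2,\qquad \pi=1-\beta.$$
We have $\rho\le2/3$, $0\le\pi\le1$, $\nu\ge0$ and $\kappa+\nu=2\kappa-\delta=\rho/2$. Define
$$\Phi_t=\mu(M_t)+\pi\cdot\#\{\text{probes}\}+\kappa\cdot\#\{\text{pinned nodes}\}-\delta\cdot\#\{\text{squares}\}.$$
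Then $\Phi_1=\mu(M_1)$ and $\Phi_t\ge\mu(M_t)$.

**Lemma 6.** *The parameters satisfy*
$$2\lambda^2\le\rho(1+4\lambda+3\lambda^2), \tag{3}$$
$$p^2-2p\nu\le\rho,\qquad p(a+\delta)\le\rho, \tag{4}$$
$$a(\beta+\kappa)\le\rho,\qquad p(\beta-\kappa)\le\rho,\qquad 2\beta-1\le\rho. \tag{5}$$

*Proof.* Inequality (3) is a restatement of $\rho\ge\rho_1$.

If $(\nu,\delta)=(\rho/4,0)$, then (4) follows from $p^2\le(1+p/2)\rho_1$ and $pa\le\rho_1$. Both hold for all $p$. If $(\nu,\delta)=(0,\rho/2)$, it follows from $p^2\le\rho_1$ and $pa\le(1-p/2)\rho_1$. These reduce to $p\le1/2$ and $p+p^2\le1$, which hold in this case.

The inequality $\rho\ge\rho_2$ is equivalent to $\beta\le\rho(1/p+1/2)$. Since $1/a=1/p+1$, this gives the first inequality of (5). It also gives the second when $p\le1/2$. When $p>1/2$, we have $\rho=\rho_1$ and $\kappa=\rho/4$, and the second inequality reduces to $2p^3+p^2+p\ge1$, which is true. The third is equivalent to $\rho\ge p/(2+p)$, and $\rho_2\ge p/(2+p)$. ∎

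**Lemma 7.** *Every algorithm satisfies $\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal H_t]\le\rho$.*

*Proof.* If there is no swap, the potential is unchanged. Otherwise, let $B$ be the part of $\Phi_t$ due to the old pairs. It consists of their values, their probes and pinned nodes, and all squares containing at least one of them. Define $A$ in the same way for the new pairs after the swap.

Nodes outside $W$ keep their partners and neighbors. Hence the increment is $\Delta=A-B$. Charging each square to one of its pinned nodes in $W$ shows that
$$B\ge\nu\cdot\#\{\text{pinned nodes in }W\}. \tag{6}$$
We distinguish cases by the confirmed nodes in $W$.

**Case 1: no confirmed node.** Condition on the types outside $W$ and apply (P) with $S=W$. If $I$ is a new pair, then $A=1$. Otherwise $A\le\kappa|I|\le\rho$. Moreover, $A=0$ if $I$ is a single node whose new partner is free.

If $I$ cannot be a new pair, we are done. So assume by symmetry that 1 and 3 are free and nonadjacent.

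*(a) Neither 2 nor 4 is free.* Nodes 1 and 3 are independently high with probability $p$, and each is pinned when high. By (6) and (4), the mean increment is at most $p^2-2p\nu\le\rho$.

*(b) Exactly one of 2 and 4 is free*, say 2. Node 3 is pinned when high. The increments have the following upper bounds.

| $I$ | $\emptyset$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,3\}$ | $\{2,3\}$ |
|---|---|---|---|---|---|---|
| 2 and 3 nonadjacent | $0$ | $0$ | $\kappa$ | $-\nu$ | $1-\nu$ | $2\kappa-\nu$ |
| 2 and 3 adjacent | $0$ | $0$ | $\kappa$ | $-\nu$ | $1-\kappa-\nu$ | impossible |

Only the entry $1-\kappa-\nu$ needs explanation. There, node 1 is also pinned, since 2 is adjacent to the high node 3. A square containing $\{1,2\}$ would have to contain $\{3,4\}$. This is impossible, because 4 has a high neighbor outside $W$. Thus $B\ge2\kappa-\delta=\kappa+\nu$.

By (4), the mean in the first row is at most
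$$\frac{\lambda\delta+\lambda^2(1+2\delta)}{(1+\lambda)(1+2\lambda)}=p(a+\delta)\le\rho.$$
By (3), $\lambda^2(1-\rho/2)\le\rho(\frac12+2\lambda+\lambda^2)$. So the mean in the second row is at most
$$\frac{\lambda\delta+\lambda^2(1-\rho/2)}{1+3\lambda+\lambda^2}\le\rho.$$

*(c) All four nodes are free.* No pair in $W$ forms a square with a pair outside $W$, and $\Delta=0$ when $|I|\le1$. Let $d\in\{0,1,2\}$ be the number of edges of $G_t$ among $\{1,4\}$ and $\{2,3\}$.

If $I$ is a new pair, exactly $d$ of its nodes are pinned before the swap. Then $B=0$, $B=\kappa$ or $B=2\kappa-\delta$ for $d=0,1,2$ respectively. In each case $\Delta\le1-d\rho/4$. There are at most two such sets $I$.

There are $2-d$ other independent sets of size two. For each of them the new pairs form a square, so $\Delta\le\rho/2$.

Since $1-d\rho/4-\rho\ge0$, we obtain
$$\begin{aligned}\sum_I\lambda^{|I|}(\Delta-\rho)&\le-\rho(1+4\lambda)+\lambda^2\Bigl[2\Bigl(1-\frac{d\rho}4-\rho\Bigr)-(2-d)\frac\rho2\Bigr]\\&=2\lambda^2-\rho(1+4\lambda+3\lambda^2).\end{aligned}$$
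This is nonpositive by (3).

**Case 2: exactly one confirmed node**, say 1. Its partner 2 is low. Define two events, both referring to the state before the swap:

- $E$: node 3 is high and $\{3,4\}$ lies in a square.
- $F$: nodes 3 and 4 are low, and 3 has a high neighbor.

We claim that
$$\delta\,\mathbb P(E\mid\mathcal H_t)\le\delta\,\mathbb P(F\mid\mathcal H_t). \tag{7}$$
This is trivial if $\delta=0$, so assume $p\le1/2$, that is, $\lambda\le1$.

Take a type vector in $E$. Let $\{w,w'\}$ be the other pair of the square, with $w$ high. Make 3 and $w$ low, and make $w'$ high. Nodes 3 and $w$ were hidden and were the only high neighbors of $w'$, so no observed value changes. The new vector lies in $F$, and its probability is $1/\lambda\ge1$ times the original one. In the new vector, $w'$ is the unique high neighbor of 3, and $w$ is the partner of $w'$. The map is therefore injective, which proves (7).

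By (7), it suffices to bound the mean of $\Delta'=\Delta-\delta\mathbf 1_E+\delta\mathbf 1_F$. Apply (P) with $S=\{3,4\}$.

- If 3 is not free, it is low. Then $\Delta'\le\kappa$ if 4 is high and $\Delta'\le\delta$ otherwise. Both bounds are at most $\rho$.
- If both nodes are free, neither $E$ nor $F$ occurs. Each node is high with probability $a$. The increment is $\beta$ if 3 is high, at most $\kappa$ if 4 is high, and 0 otherwise. The mean is at most $a(\beta+\kappa)$.
- If only 3 is free, it is high with probability $p$, and then it is pinned. In that event $\Delta'=\beta-\kappa$, and otherwise $\Delta'=0$. The mean is $p(\beta-\kappa)$.

The last two means are at most $\rho$ by (5).

**Case 3: exactly two confirmed nodes, forming an old pair.** By (P), the other pair contains a high node with probability at most $2a$. We have $\Delta\le\pi$ if it does, and $\Delta=2\pi-1$ if it does not. The mean is at most
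$$2\pi-1+2a(1-\pi)=1-2(1-a)\beta=\rho.$$

**Case 4: the remaining cases.** If $W$ consists of two probes and their partners, then $\Delta\le\max\{0,1-2\pi\}\le\rho$ by (5). If $W$ contains at least three confirmed nodes, then $\Delta=0$. ∎

Summing Lemma 7 over rounds proves the reward bound with $s=\rho$.

For a conservative algorithm, $W$ contains zero or four confirmed nodes, so only Case 1 matters. Run that case with $\rho$ replaced by $\rho_1$ and with $(\kappa,\delta)=(\rho_1/4,0)$. From Lemma 6 it uses only (3) and (4), and the proof of that lemma establishes both for these parameters and every $p$. This gives the bound with $s=\rho_1$. ∎

### 4.3 Auxiliary lemmas

We divide an algorithm into *phases*, each consisting of at most $n$ *jobs*. Progress is measured by an observable, nondecreasing process $C_t\ge0$. Job $i$ uses $d_i\in\{1,\ldots,4\}$ swaps and increases $C$ by $g_i\in[0,1]$. A phase *has rate $s$* if there are observable variables $Y_i\in[0,1]$ such that, conditionally on the history before each job,
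$$\mathbb E[d_i+Y_i-Y_{i-1}]\le\mathbb E[g_i]/s. \tag{8}$$

**Lemma 8.** *Let $L\le n$ be deterministic and put $D_t=(L-C_t)_+$. Suppose a phase has fixed rate $s>0$, starts with $D=D'$ and ends with $D=D''$. The expected sum of $D_t$ over the rounds immediately preceding its swaps is at most*
$$\frac{\mathbb E[(D')^2-(D'')^2]}{2s}+O(n).$$

*Proof.* Let $D^{(i)}$ be the value of $D$ after job $i$. The sum is at most $\sum_id_iD^{(i-1)}$. By (8), its expectation is at most
$$\frac1s\,\mathbb E\sum_ig_iD^{(i-1)}-\mathbb E\sum_iD^{(i-1)}(Y_i-Y_{i-1}).$$
The second sum is $O(n)$ by summation by parts, because $D$ is monotone. In the first sum, use $2g_iD^{(i-1)}\le(D^{(i-1)})^2-(D^{(i)})^2+1$ and telescope. ∎

**Lemma 9.** *Fix the types and run Search-and-Scan. If $N\le1$, the regret is zero. Otherwise, let $\sigma$ be the first round with a pair of value 1. The expected regret before round $\sigma$ is at most $n^2/(4(N-1))$. The expected regret from round $\sigma$ on is at most $(n+1)(N/4+1)$.*

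*Proof.* The case $N\le1$ is immediate. Before round $\sigma$, the high nodes lie in different pairs. Exactly $\binom N2$ of the $n(n-2)/4$ possible swaps then succeed, and each round costs at most $N/2$. This gives the first bound.

The scan and the final swap use at most $n+1$ rounds and end in an optimal matching. The regret in each round is at most 1 plus half the number of hidden nodes. A high node in position $j$ of the order is confirmed within $j$ swaps, and its expected position is $(n+1)/2$. This gives the second bound. ∎

### 4.4 Proof of Theorem 2

The lower bound follows from Theorem 1 and (1). For completeness, we also derive the upper bound of [1].

Take $C_t=\mu(M_t)$ and $L=\min\{p,1/2\}n$. Each swap of the 1-chain algorithm gains 1 with probability $p^2/(1-(1-p)^2)=r$, and otherwise gains 0. Thus (8) holds with $s=r$ and $Y=0$.

The algorithm stops within $n/2$ swaps. At that point there is no low–low pair or no high–high pair, so the matching is optimal. The regret of round $t$ is at most $D_t+|N-np|$. Also, $D_1/n\to\min\{p,1-p\}^2/2$ in probability. Lemma 8 now gives the result. ∎

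### 4.5 Proof of Theorem 3 and of sharpness in Theorem 1

The lower bounds in Theorem 3 follow from Theorem 1 and (1). For the upper bounds, we analyze Merge-and-Probe$(x)$. The event $U=n/2$ has exponentially small probability, so by Lemma 9 it contributes $o(1)$ to the regret. We work on its complement.

Let $C_t$ be half the number of confirmed nodes, and let $L=pn/2$. Let $Y$ be $(1-a)/2$ times the number of probes. The algorithm reaches an optimal matching in $O(n)$ rounds, and the regret of round $t$ is at most $D_t+|N-np|+1$. Up to an error $O(n^{3/2})$, it therefore suffices to sum $D_t$ over the three phases.

**Phase 1.** Each node of an untouched pair of value 0 is high with probability $a$, and distinct pairs are independent. A group succeeds at its first swap with probability $2a^2$, and at its second swap with the same unconditional probability. So $\mathbb E[d_i]=2-2a^2$ and $\mathbb E[g_i]=4a^2$. The rate is $2a^2/(1-a^2)=\rho_1$.

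**Phase 2.** Suppose Resolve is applied to a pair in which each node is high with probability $z\le a$. The expected gain is $z$.

If there is no probe, the procedure uses one swap and creates $2-2z$ probes in expectation. Otherwise it uses $2-z$ swaps and removes $2z$ probes in expectation. The left side of (8) is $2-a-z+az$ in the first case and $2-2z+az$ in the second. In both cases it is at most
$$2-2z+az. \tag{9}$$
With $z=a$, the rate is $a/(2-2a+a^2)=\rho_2$.

**Phase 3.** A quadruple is a clique of value-0 edges with no other incident edges. Each of its nodes is therefore high with probability $b=\lambda/(1+4\lambda)$. Note that $1/b=1/a+2$.

With probability $1-2b$, the first pair contains no high node, and the second pair then has $z=a$. By (9), the left side of (8) for the whole quadruple is at most
$$2-2b+ab+(1-2b)\frac a{\rho_2}=2b\Bigl(\frac1{\rho_2}+2\Bigr).$$
The expected gain is $2b$, so the rate is $(1/\rho_2+2)^{-1}$.

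**Total regret.** Put $R=p(1-p)n/2$, and note that $\varepsilon=1-2a$. By the law of large numbers, the values of $D/R$ at the starts of the three phases converge in probability to
$$1,\qquad 1-(1-\varepsilon)x,\qquad \varepsilon x.$$
By Lemma 8 and bounded convergence, the regret is at most $\frac12R^2H(x)+o(n^2)$, where
$$H(x)=\frac1{\rho_1}+\Bigl(\frac1{\rho_2}-\frac1{\rho_1}\Bigr)\bigl(1-(1-\varepsilon)x\bigr)^2+2\varepsilon^2x^2.$$
Since $H(0)=1/\rho_2$, part (i) follows.

Now let $p>p_c$. Then $H'(0)<0$, which gives the strict inequality in (ii). Substituting $p=(1-\varepsilon)/(1+\varepsilon)$ yields
$$\begin{aligned}\rho_1H(1)&=1+\varepsilon^2\,\frac{6-13\varepsilon+4\varepsilon^2-\varepsilon^3}{(1+\varepsilon)(3-\varepsilon)}\\&=1+2\varepsilon^2(1-2\varepsilon)-\frac{\varepsilon^3(5-14\varepsilon+5\varepsilon^2)}{(1+\varepsilon)(3-\varepsilon)}.\end{aligned}$$
Because $p>p_c>3/7$, we have $\varepsilon<2/5$, so the last fraction is positive. This proves (ii).

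**Sharpness in Theorem 1.** Use the 1-chain algorithm for the rate $r$, Phase 1 with $x=1$ for $\rho_1$, and Phase 2 with $x=0$ for $\rho_2$. For some $c=c(p)>0$, the first round guarantees at least $cn$ jobs, except with exponentially small probability.

For $t\le cn$, stop after the job containing the $(t-1)$-st swap. Summing (8) gives $\mathbb E\sum_ig_i\ge s(t-2)$. Also $\mu(M_t)\ge\mu(M_1)+\sum_ig_i-2$. Hence the reward bound is attained up to $O(1)$. ∎

### 4.6 Proof of Theorem 4

Part (i) is Theorem 1 with $s=\rho_1$, combined with (1).

For (ii), fix a power of two $m\ge128$ with $m\lambda\ge1$. Let $\tau$ be the first time at which Least-Size-Merge has no remaining set with fewer than $m$ nodes. We show that changing to a scan at time $\tau$ saves $\Omega(n^2)$.

Between examinations, each set is a clique and a connected component of $G_t$. The sets are therefore independent. A set of size $k$ contains a high node with probability $h_k=k\lambda/(1+k\lambda)$, at a uniformly random position.

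Sets of size $k$ are examined in pairs, and each pair merges with probability $1-h_k^2>0$. Parity produces at most one exceptional set at each level, of at most twice the regular size [1, Section 6.3.2]. Apply the law of large numbers at each of the finitely many levels below $m$. It follows that, for some $\xi>0$ and with probability $1-o(1)$, there are $X\ge\xi n$ sets of size $m$ at time $\tau$, and at most one other set, of size at most $2m$. Condition on such a history.

The next $\lfloor X/4\rfloor$ examinations each involve two sets of size $m$. Each of the $m^2$ cross pairs has value 1 with probability at most $1/m^2$, and a swap plays at most two new cross pairs. For $0\le j<m^2/2$, an examination thus lasts more than $j$ swaps with probability at least $1-2j/m^2$. Its expected length is at least $m^2/4$.

Throughout these examinations, at least $X/2$ sets remain untouched, and $h_m\ge1/2$. The posterior expected regret of each round is therefore at least $X/8-1/2$. So the remaining regret of Least-Size-Merge is at least
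$$m^2X^2/128-O(n).$$

Alternatively, apply the scan of Algorithm 2 to the at most $m(X+2)$ nodes in the remaining sets. The scan needs a pair of value 1, which exists with probability $1-o(1)$. There are at most $X+1$ hidden nodes, so the scan costs at most
$$\bigl(m(X+2)+1\bigr)\frac{X+3}2=\frac{mX^2}2+O(n).$$
Since $m\ge128$, changing to the scan on these histories saves at least $m\xi^2n^2/2-O(n)$. ∎

### 4.7 Proof of Theorem 5

Let $\sigma$ be the first round with a pair of value 1, and put $q=\mathbb P(\sigma>1)=(1-p^2)^{n/2}$.

**Upper bound.** Given $\sigma>1$, the number $N$ has distribution $\mathrm{Bin}(n/2,2a)$, with mean $na\sim np\to\infty$. The Chernoff bound gives
$$\mathbb E\Bigl[\frac{\mathbf 1\{N\ge2\}}{N-1}\,\Big|\,\sigma>1\Bigr]\le\frac{1+o(1)}{np}.$$
By Lemma 9, Search-and-Scan has regret at most $(1+o(1))qn/(4p)+(n+1)(np/4+1)$, as required.

**Lower bound before $\sigma$.** Consider any algorithm. Before the first success, (P) shows that each new pair has value 1 with conditional probability at most $p^2$. Hence
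$$\mathbb P(\sigma>t)\ge q(1-2p^2)^{t-1}.$$
Fix $\gamma\in(0,1)$ and $K>0$. Since $p\to0$ and $np\to\infty$,
$$\mathbb P\bigl(N<(1-\gamma)np\bigr)\le e^{-\gamma^2np/2}=o(q).$$
Each round before $\sigma$ costs $\lfloor N/2\rfloor$. The expected regret of these rounds is thus at least
$$\frac{(1-\gamma)np-1}2\sum_{1\le t\le K/p^2}\Bigl(q(1-2p^2)^{t-1}-o(q)\Bigr)=\Bigl((1-\gamma)(1-e^{-2K})-o(1)\Bigr)\frac{qn}{4p}.$$

**Lower bound from $\sigma$ on.** We may assume that the regret is finite, so that $\sigma<\infty$ whenever $N\ge2$. Put $Z=\lfloor N/2\rfloor-\Phi_\sigma$ if $\sigma<\infty$, and $Z=0$ otherwise.

Apply Lemma 7 and (2) conditionally on $\mathcal H_\sigma$, and then use Jensen's inequality. The expected regret from round $\sigma$ on is at least $(\mathbb EZ)_+^2/(2\rho)$.

There is no probe in round $\sigma$, so $\Phi_\sigma\le\mu(M_1)+1+\kappa N$. Here $\mathbb E\mu(M_1)=np^2/2$ and $\kappa=O(p)$, which gives $\mathbb EZ\ge(1-o(1))np/2$. Since $\rho\sim p/2$, this part of the regret is at least $(1-o(1))pn^2/4$.

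Adding the two parts and letting $\gamma\to0$ and $K\to\infty$ completes the proof. ∎

## 5 Conclusions

Under OR, greedy Bayes matching is asymptotically optimal. Under AND with $p<p_c$, an asymptotically optimal learner must split successful pairs, although it never needs more than two probes at once. For $p>p_c$, merging pairs gives the fastest initial progress, but Least-Size-Merge continues to merge for too long.

The exact leading constant of the total regret for AND with $p>p_c$ remains open. Our bounds there differ by a factor of at most $29/27$. Closing this gap appears to require a potential that also records how much harder the remaining high nodes are to find after unsuccessful merges.
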